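# A Short Proof of the Convergence Rate of the Distributed Regularized Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main theorem of Badiei and Li on the distributed regularized primal-dual method, with the original constants. The proof does not expand the iterates over their history and sums no geometric series. The dual variables stay in an invariant ball. The largest disagreement between agents is at most half of itself plus the drift accumulated over one mixing time. A single telescoping sum then gives the rate. The resulting bound is stronger than the original one: a factor $\sqrt n$ disappears from the dual estimate, and the horizon $T$ disappears from the logarithm. We also show that the tuned form of the original bound needs a tacit condition on a free parameter, which the recommended value satisfies.**

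## I. Introduction

Consider a network of $n$ agents that cooperate to solve the convex program

$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)\equiv\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \text{subject to } g(\mathbf x)\preceq\mathbf 0, \tag{1}$$

where $f_i$ is private to agent $i$, while $\mathcal X$ and $g=(g_1,\dots,g_m)$ are shared. Badiei and Li [1] proposed a primal-dual method for this problem with a strongly convex penalty on the multipliers. Their main result [1, Theorem 4] bounds the objective error at *every* agent. The network enters through the spectral gap and a logarithm of $n$, and no Slater vector is involved. The result rests on estimates for the multipliers, for both subgradients of the Lagrangian, and for the disagreement between agents, with proofs deferred to [2]. A later version [3] treats quadratic penalties and decreasing step sizes, and its bound contains the inverse spectral gap to the power $3/2$.

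The longest part of such an analysis is usually the disagreement estimate. The standard argument writes each iterate and the network average as sums over all earlier perturbations, subtracts the two, and estimates the resulting series; see [4], [5] and the recent account in [6, Section 2.3.3]. Summing the series directly costs a power of $n$. To obtain a logarithm, Duchi, Agarwal and Wainwright [7] split the series at a mixing time and treat the two parts separately. A one-step recursion for the total squared disagreement, as in [8, Lemma 3.1], is shorter. However, it loses a factor $\sqrt n$ at an individual agent, and so does not give the theorem of [1]. Related regularized methods are analyzed in [9], for one constraint, and in [10], with a different dual update. Both have bounds polynomial in $n$.

We replace the series argument by one inequality for one number. If $D$ is the largest distance between two agents over the whole run, we show directly that

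$$D\le \tfrac12D+2\,(\text{drift over one mixing time}).$$

Altogether, the proof consists of i) an invariant ball for the multipliers, ii) this inequality, and iii) one telescoping sum. It needs no recursion for the network average, no uniform bound on the dual subgradient, and no optimal multiplier.

The ingredients have precedents. The plan of bounding first the multipliers and then the disagreement is that of [1]. The squared-distance potential and the treatment of the projection as a perturbation come from [4], [5]. Letting the regularizer absorb the square of its own gradient is due to Mahdavi, Jin and Yang [11]. The use of a mixing time follows [7]. Contraction of a diameter by products of stochastic matrices is classical [12], and block recursions for the mean-square disagreement appear in [13]. Our contribution is the shorter route these ideas give to the theorem of [1].

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. For a matrix $Y$, $\|Y\|_F$ is the Frobenius norm and $\|Y\|_{\max}$ is the largest Euclidean norm of a row. The symbol $\preceq$ is understood coordinatewise, and logarithms are natural.

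## II. Problem Statement

We work in the setting of [1], with $n\ge2$. The set $\mathcal X\subset\mathbb R^d$ is closed and convex, contains $\mathbf 0$, and has finite diameter $R$. The functions $f_i$ and $g_k$ are convex and $L$-Lipschitz on $\mathcal X$. As usual, this includes the convention that the subgradients $\nabla f_i,\nabla g_k$ used on $\mathcal X$ have norm at most $L$, which is implicit in [1, Corollary 2] and explicit in [3, Assumption 3]. The constant $L$ is also chosen so that $|g_k|\le L(1+R)$ on $\mathcal X$. Hence

$$\|g(\mathbf x)\|\le M\equiv L(1+R)\sqrt m,\qquad \mathbf x\in\mathcal X .$$

We denote an optimal solution of (1) by $\mathbf x^*$.

The regularizer $\psi$ is $\eta$-strongly convex and $\gamma$-smooth on $\mathbb R^m_+$, with $\nabla\psi(\mathbf 0)=\mathbf 0$ and condition number $Q_\psi\equiv\gamma/\eta\ge1$. We use only the two standard consequences¹

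$$\langle\nabla\psi(\lambda),\lambda\rangle\ge\eta\|\lambda\|^2,\qquad \|\nabla\psi(\lambda)\|\le\gamma\|\lambda\|,\qquad\lambda\in\mathbb R^m_+ . \tag{2}$$

The step size obeys the restriction $0<\alpha\le 1/(2Q_\psi^2\eta)$ of [1], that is,

$$\alpha\gamma^2\le\eta/2. \tag{3}$$

In particular $\alpha\eta\le1/2$.

The agents communicate through a doubly stochastic matrix $W$ with second largest singular value $\sigma\equiv\sigma_2(W)<1$. Thus $W$ maps the subspace of zero-sum vectors into itself, and its norm on that subspace is $\sigma$.

---

**Algorithm 1** (Badiei and Li [1])

Start from $\mathbf x_i^0=\mathbf 0$ and $\lambda_i^0=\mathbf 0$. For $t=0,1,\dots,T$, agent $i$ takes the local step

$$\widehat{\mathbf x}_i^t=\mathbf x_i^t-\alpha\Big(\nabla f_i(\mathbf x_i^t)+\sum_{k=1}^m\lambda_{i,k}^t\nabla g_k(\mathbf x_i^t)\Big),\qquad \widehat\lambda_i^t=\lambda_i^t+\alpha\big(g(\mathbf x_i^t)-\nabla\psi(\lambda_i^t)\big),$$

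and then averages and projects:

$$\mathbf x_i^{t+1}=\Pi_{\mathcal X}\Big(\sum_{l=1}^nW_{il}\widehat{\mathbf x}_l^t\Big),\qquad \lambda_i^{t+1}=\Pi_{\mathbb R_+^m}\Big(\sum_{l=1}^nW_{il}\widehat\lambda_l^t\Big).$$

Agent $i$ returns $\tilde{\mathbf x}_i^T=\frac1T\sum_{t=1}^T\mathbf x_i^t$.

---

## III. Convergence Analysis

### A. Main Results

We begin with the multipliers.

**Proposition 1.** *For all $i$ and $t$, we have $\|\lambda_i^t\|\le 2M/\eta$. Consequently,*

$$\|\widehat{\mathbf x}_i^t-\mathbf x_i^t\|\le\alpha G,\qquad\text{where } G\equiv L\big(1+2M\sqrt m/\eta\big). \tag{4}$$

*Proof.* By (2) and (3), every $\lambda\in\mathbb R_+^m$ satisfies

$$\|\lambda-\alpha\nabla\psi(\lambda)\|^2\le(1-2\alpha\eta+\alpha^2\gamma^2)\|\lambda\|^2\le(1-\alpha\eta/2)^2\|\lambda\|^2 .$$

So $\|\lambda_i^t\|\le2M/\eta$ implies $\|\widehat\lambda_i^t\|\le(1-\alpha\eta/2)\,2M/\eta+\alpha M=2M/\eta$. Averaging and projecting onto $\mathbb R^m_+$ preserve this bound, and the first claim follows by induction. Eq. (4) follows because $\sum_k\lambda^t_{i,k}\le\sqrt m\,\|\lambda_i^t\|$. ∎

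Next we bound the disagreement. Define

$$\tau\equiv\left\lceil\frac{\log(4\sqrt n)}{1-\sigma}\right\rceil,\qquad\text{so that}\qquad \sqrt n\,\sigma^\tau\le\sqrt n\,e^{-(1-\sigma)\tau}\le\frac14 .$$

**Proposition 2.** *The largest disagreement $D\equiv\max_{t,i,j}\|\mathbf x_i^t-\mathbf x_j^t\|$ satisfies $D\le4\tau\alpha G$.*

*Proof.* Let $X^t$ be the matrix with rows $\mathbf x_1^t,\dots,\mathbf x_n^t$, and put $X^t=0$ for $t<0$. The rows of $WX^t$ lie in $\mathcal X$, so the nonexpansive map $\Pi_{\mathcal X}$ fixes them. Hence (4) gives $\|X^{t+1}-WX^t\|_{\max}\le\alpha G$, and this holds trivially for $t<0$. Since multiplication by $W$ does not increase $\|\cdot\|_{\max}$, the triangle inequality over $\tau$ steps gives

$$\|X^t-W^\tau Y\|_{\max}\le\tau\alpha G,\qquad\text{where } Y\equiv X^{t-\tau}.$$

Let $\bar Y$ be the matrix in which every row is the mean row of $Y$. The columns of $Y-\bar Y$ sum to zero, and its rows have norm at most $D$. Therefore

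$$\|W^\tau Y-\bar Y\|_{\max}\le\|W^\tau(Y-\bar Y)\|_F\le\sigma^\tau\sqrt n\,D\le D/4 .$$

At each time, all agents are thus within $\tau\alpha G+D/4$ of a common point. Hence $D\le2\tau\alpha G+D/2$. ∎

In the following theorem, Eqs. (6) and (7) are the two bounds of [1, Theorem 4], and Eq. (5) is the stronger bound that the proof produces.

**Theorem 3.** *Assume (3). For every agent $j$ and every $T\ge1$,*

$$f(\tilde{\mathbf x}_j^T)-f(\mathbf x^*)\le\frac{R^2}{2T\alpha}+\alpha M^2+\frac{\alpha G^2}{2}+4\tau\alpha LG. \tag{5}$$

*Writing $\eta=2L(1+R)\sqrt{nm}/\beta$ and $\tilde\beta\equiv1+\beta\sqrt m$, we also have*

$$f(\tilde{\mathbf x}_j^T)-f(\mathbf x^*)\le\frac{R^2}{2T\alpha}+\alpha mL^2(1+R)^2+13\alpha L^2\tilde\beta^2\,\frac{\log(T\sqrt n)}{1-\sigma}. \tag{6}$$

*In particular, let $\alpha=1/(4L\sqrt{mT})$ and $\beta=\varrho T^{r/4}$, with $r\in[0,1)$ and $\varrho>0$. Then*

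$$f(\tilde{\mathbf x}_j^T)-f(\mathbf x^*)\le\frac{3(1+R)^2L\sqrt m}{\sqrt T}+\frac{13\varrho^2L\sqrt m}{1-\sigma}\,\frac{\log(T\sqrt n)}{T^{(1-r)/2}} \tag{7}$$

*whenever $\beta\sqrt m\ge1$. For any fixed $\varrho>0$, Eq. (7) also holds for all sufficiently large $T$.*

*Proof.* For $T=1$, the error is at most $LR\le R^2/(2\alpha)+\alpha L^2/2$, which implies both (5) and (6). In proving these two bounds we therefore assume $T\ge2$.

*Proof of (5).* Consider one local step, and abbreviate $\mathbf x=\mathbf x_i^t$ and $\lambda=\lambda_i^t$. The primal update is a subgradient step for the convex function $f_i+\langle\lambda,g\rangle$, and $\langle\lambda,g(\mathbf x^*)\rangle\le0$. With (4), this gives

$$\|\widehat{\mathbf x}-\mathbf x^*\|^2\le\|\mathbf x-\mathbf x^*\|^2-2\alpha\big(f_i(\mathbf x)-f_i(\mathbf x^*)\big)-2\alpha\langle\lambda,g(\mathbf x)\rangle+\alpha^2G^2 .$$

For the dual update, (2), (3) and the inequality $(a+b)^2\le\frac32a^2+3b^2$ give

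$$\begin{aligned}\|\widehat\lambda\|^2&\le\|\lambda\|^2+2\alpha\langle\lambda,g(\mathbf x)\rangle-2\alpha\eta\|\lambda\|^2+\alpha^2\big(\tfrac32M^2+3\gamma^2\|\lambda\|^2\big)\\&\le\|\lambda\|^2+2\alpha\langle\lambda,g(\mathbf x)\rangle+\tfrac32\alpha^2M^2 .\end{aligned}$$

When the two estimates are added, the terms $\langle\lambda,g(\mathbf x)\rangle$ cancel. Put

$$V_t\equiv\frac1n\sum_{i=1}^n\big(\|\mathbf x_i^t-\mathbf x^*\|^2+\|\lambda_i^t\|^2\big).$$

Averaging does not increase this quantity, by convexity and double stochasticity, and neither do the projections. Since $f_i(\mathbf x_i^t)\ge f_i(\mathbf x_j^t)-LD$, we obtain

$$V_{t+1}\le V_t-2\alpha\big(f(\mathbf x_j^t)-f(\mathbf x^*)-LD\big)+\alpha^2\big(G^2+\tfrac32M^2\big).$$

Moreover $V_1\le R^2+\alpha^2M^2$, because $\lambda_i^1=\Pi_{\mathbb R^m_+}(\alpha g(\mathbf 0))$. Summing over $t=1,\dots,T$ and using the convexity of $f$ yields

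$$f(\tilde{\mathbf x}_j^T)-f(\mathbf x^*)\le\frac{R^2}{2T\alpha}+\Big(\frac34+\frac1{2T}\Big)\alpha M^2+\frac{\alpha G^2}2+LD .$$

Eq. (5) follows from $T\ge2$ and Proposition 2.

*Proof of (6).* Let $\ell\equiv\log(2\sqrt n)/(1-\sigma)$. Since $n\ge2$, we have $\ell\ge1$, and so $\tau\le2\ell+1\le3\ell$. Also $L\le G=L(1+\beta\sqrt{m/n})\le L\tilde\beta$. Hence

$$\tfrac12\alpha G^2+4\tau\alpha LG\le13\alpha L^2\tilde\beta^2\,\frac{\log(2\sqrt n)}{1-\sigma}, \tag{8}$$

which gives (6) because $T\geq2$.

*Proof of (7).* With the given $\alpha$, the first two terms of (6) add up to $\big(2R^2+\frac14(1+R)^2\big)L\sqrt{m/T}$, which is at most the first term of (7). The second term of (7) is the last term of (6) with $\tilde\beta^2$ replaced by $4m\beta^2$. If $\beta\sqrt m\ge1$, then $\tilde\beta^2\le4m\beta^2$, and (7) follows from (6). For any fixed $\varrho$ we have $\tilde\beta/\beta\le\sqrt m+1/\varrho$. Thus $\tilde\beta^2\log(2\sqrt n)\le4m\beta^2\log(T\sqrt n)$ for large $T$, and (7) follows from (5) and (8). ∎

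*Remark 1.* The condition $\beta\sqrt m\ge1$ is not printed in [1], but it is the one under which substitution in (6) gives (7). It holds for every $T$ at the value $\varrho=1$ recommended in [1, Remark 3]. Section IV shows that (7) is false if $\varrho$ is restricted only by the step size condition. Eqs. (5) and (6) need no such condition.

*Remark 2.* Proposition 1 improves [1, Proposition 1] by a factor $\sqrt n$, and Proposition 2 removes the horizon from [1, Proposition 3]. With the tuning of (7) and all other parameters fixed, Eq. (5) gives the rate $\mathcal O(T^{-(1-r)/2})$, with no factor $\log T$.

## IV. Numerical Example

This example justifies the qualification attached to (7) and is not used in the proof. Take $n=2$, $d=m=1$, $\mathcal X=[0,1]$, and

$$f_1(x)=-x/2,\qquad f_2(x)=x,\qquad g\equiv-1,\qquad\psi(\lambda)=\eta\lambda^2/2 .$$

Then $L=R=Q_\psi=1$, $f(x)=x/4$ and $x^*=0$, and the multipliers remain zero. Choose $r=0$, $T=10^8$ and $\varrho=10^{-3}$. These values give $\alpha=2.5\times10^{-5}$ and $\alpha\eta=\sqrt2/10<1/2$, so the step size condition holds. Let the off-diagonal entries of $W$ equal $p=\alpha/4$, so that $1-\sigma=\alpha/2$.

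Before projection, the next state of agent 1 is

$$(1-p)(x_1^t+\alpha/2)+p(x_2^t-\alpha)\ \ge\ x_1^t+\alpha/2-p(1+3\alpha/2)\ \ge\ x_1^t+\alpha/5 .$$

Hence $x_1^t=1$ for all $t\ge5/\alpha=2\times10^5$, and the left side of (7) exceeds $0.24$ for $j=1$. The right side equals

$$0.0012+1.04\times10^{-4}\,\log(\sqrt2\cdot10^8)<0.004 .$$

## V. Conclusion

The convergence theorem of Badiei and Li follows from an invariant ball, a self-bounding inequality for the largest disagreement, and one telescoping sum. The argument recovers the general bound with its original constants and sharpens its dependence on $n$ and $T$. It also recovers the tuned bound, under a qualification on $\varrho$ that cannot simply be dropped. The separate result on constraint violation [1, Theorem 5] is not treated here.

## References

[1] M. Badiei and N. Li, "Distributed regularized primal-dual method," in *Proc. IEEE GlobalSIP*, 2016.

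[2] M. Badiei and N. Li, "Distributed regularized primal-dual method," extended version, Harvard University, June 2016.

[3] M. Badiei Khuzani and N. Li, "Distributed regularized primal-dual method: Convergence analysis and trade-offs," arXiv:1609.08262.

[4] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, 2010.

[5] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *Journal of Optimization Theory and Applications*, vol. 147, no. 3, 2010.

[6] D. Yuan, A. Proutiere, and G. Shi, *Multi-agent Online Optimization*, arXiv:2612.43892.

[7] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, 2012.

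[8] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992.

[9] D. Yuan, D. W. C. Ho, and S. Xu, "Regularized primal-dual subgradient method for distributed constrained optimization," *IEEE Transactions on Cybernetics*, vol. 46, no. 9, 2016.

[10] D. Yuan, A. Proutiere, and G. Shi, "Distributed online optimization with long-term constraints," arXiv:1912.09705.

[11] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *Journal of Machine Learning Research*, vol. 13, 2012.

[12] J. Hajnal, "Weak ergodicity in non-homogeneous Markov chains," *Proceedings of the Cambridge Philosophical Society*, vol. 54, 1958.

[13] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

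---

¹ These facts are usually stated on all of $\mathbb R^m$, so we check them on the orthant. The definition in [1] is that $\Delta(u,v)\equiv\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$ lies between $\frac\eta2\|u-v\|^2$ and $\frac\gamma2\|u-v\|^2$ for $u,v\in\mathbb R^m_+$. Adding the lower bounds for $\Delta(\lambda,\mathbf 0)$ and $\Delta(\mathbf 0,\lambda)$ gives the first inequality in (2). For the second, note that

$$\langle\nabla\psi(a)-\nabla\psi(b),u-v\rangle=\Delta(u,b)+\Delta(v,a)-\Delta(u,a)-\Delta(v,b)\le\tfrac\gamma2\big(\|u-b\|^2+\|v-a\|^2\big).$$

Taking $u,v=\frac{a+b}2\pm h$ with $\|h\|=\frac12\|a-b\|$ gives $\|\nabla\psi(a)-\nabla\psi(b)\|\le\gamma\|a-b\|$ for nearby interior points. Subdividing a segment extends this to all interior points. Taking $v=a=b+\epsilon\mathbf 1$ and $u=a+\epsilon w$ with $\|w\|=1$ shows that $\nabla\psi(b+\epsilon\mathbf 1)\to\nabla\psi(b)$ as $\epsilon\downarrow0$, so the bound also holds on the boundary.
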